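# Support matrix machine: a short proof of the R-superlinear convergence of the augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** The support matrix machine (SMM) classifies matrix-valued samples by combining the hinge loss with a nuclear norm penalty. Wu, Li, and Sun showed that an inexact augmented Lagrangian method (ALM) for this model converges globally, and that its KKT residuals converge asymptotically R-superlinearly under strict complementarity. We give a short, self-contained proof with the same hypotheses and stopping rules. Global convergence and both rate estimates follow from one inequality for a single step of the method. Quadratic growth of the dual problem follows from one projection onto a polyhedron and one convex combination. No proximal point theory, metric subregularity, or bounded linear regularity is used. The argument also gives smaller convergence factors, and quadratic growth on the whole dual feasible set.

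**Keywords** Support matrix machine · Augmented Lagrangian method · Quadratic growth · Strict complementarity

## 1 Introduction

Images and multichannel signals come as matrices, and a classifier can benefit from keeping that structure. For samples $X_i\in\mathbb R^{p\times q}$ with labels $y_i\in\{-1,+1\}$, $i=1,\dots,n$, the support matrix machine (SMM) of Luo, Xie, Zhang, and Li [13] is

$$
\min_{W,b}\ \frac12\|W\|^2+\tau\|W\|_*+C\sum_{i=1}^n\max\{1-y_i(\langle W,X_i\rangle+b),0\},\tag{1}
$$

where $C,\tau>0$. Wu, Li, and Sun [18] solve (1) by an inexact augmented Lagrangian method (ALM). Their main convergence result has two parts. The method converges, with asymptotically R-superlinear Karush–Kuhn–Tucker (KKT) residuals when the dual problem has quadratic growth [18, Theorem 1]. Strict complementarity implies this growth [18, Proposition 1]. We reprove both parts. The inner Newton solver and the sieving strategy of [18] are separate matters and are not treated here.

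The first part is obtained in [18] from a general theorem of Cui, Sun, and Toh [5], whose proof has several stages. The gradient-based stopping rules are converted into bounds on the optimality gaps of the subproblems. Rockafellar's theory [17] then identifies the method with an inexact proximal point algorithm. The rate of that algorithm is established under calmness, which is derived from quadratic growth through [1]. The later analysis of Liao, Ding, and Zheng [12] for semidefinite programs also passes through the proximal point algorithm.

Our first aim is to remove these stages. The idea of carrying a gradient error directly into a Fejér-type inequality goes back to Eckstein [8] and Eckstein and Silva [9], who used it for global convergence. Zhao and Chen [19] obtained rates in this way, but assumed an error bound for the full KKT system, which is restrictive for nonpolyhedral problems [5, Section 3]. For the SMM, dual quadratic growth can be inserted directly, because the multipliers stay in a compact set and violate only one scalar constraint. The result is a perturbed form of the classical three-point inequality for a proximal step (see, e.g., [10]).

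Our second aim is a direct proof of quadratic growth. The proof in [18] combines results on polyhedral multifunctions, metric subregularity for spectral functions [3], bounded linear regularity [2], and the general criteria of [1, 4]. It belongs to the line of work of Zhou and So [20]. The approach closest to ours is that of Ding and Udell [7], recently developed by Ding, Lu, and Yang [6]: estimate the distance to a complementary face, then invoke linear regularity. We instead collect all the linear conditions in one polyhedron and apply Hoffman's bound [11], as is customary for polyhedral problems [15]. The spectral norm constraint is then restored by Robinson's device of averaging with a strictly feasible point [16].

The contributions are as follows:

1. We derive all conclusions of [18, Theorem 1] from a one-step inequality (Lemma 2). The limiting factor $1/\sqrt{1+\sigma_\infty^2\kappa^2}$ is replaced by $1/(1+\sigma_\infty\kappa)$, and the inner tolerance $\eta_k$ enters quadratically rather than linearly.
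2. We prove [18, Proposition 1] by constructing a nearby dual solution. The resulting bound holds at every dual feasible point.

Section 2 records the properties of the model that we need. Section 3 states the method and the results, and Section 4 proves the convergence theorem. Section 5 concludes. Quadratic growth is proved in Appendix A.

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms and the induced operator norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The vector of ones is $e\in\mathbb R^n$, and $\mathbb B_2^\tau:=\{\Lambda\in\mathbb R^{p\times q}:\|\Lambda\|_2\le\tau\}$. As in [18], we assume that $p\le q$ and that both labels occur.

## 2 The structural properties of the dual SMM model

### 2.1 Characterizing optimality

Put $\mathcal AW:=(y_i\langle X_i,W\rangle)_{i=1}^n$ and $S:=[0,C]^n$. The support function of $S$ is $\delta_S^*(v)=C\sum_i\max\{v_i,0\}$. In the variable $x=(W,b,v,U)$, model (1) reads

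$$
\min_x\ \tfrac12\|W\|^2+\tau\|U\|_*+\delta_S^*(v)\quad\text{s.t.}\quad \mathcal AW+by+v=e,\quad W=U.\tag{P}
$$

Multipliers are written $z=(\lambda,\Lambda)$. Define

$$
\mathcal BW:=(\mathcal AW,W),\qquad \mathcal B^*z=\mathcal A^*\lambda+\Lambda,\qquad K:=(-S)\times\mathbb B_2^\tau .
$$

The set $K$ is convex and compact, and we denote its diameter by $D$. The dual problem, in minimization form, is

$$
\min_z\ h(z):=\tfrac12\|\mathcal B^*z\|^2+e^\top\lambda\quad\text{s.t.}\quad z\in F_D:=\{z\in K: y^\top\lambda=0\}.\tag{D}
$$

Since $F_D$ is compact and contains $0$, the solution set $\Omega_D$ is nonempty and compact. Let $h^*$ be the optimal value. The KKT residual is the continuous mapping

$$
R^{kkt}(x,z):=\begin{bmatrix}W+\mathcal B^*z\\ y^\top\lambda\\ v-\operatorname{Prox}_{\delta_S^*}(v-\lambda)\\ U-\operatorname{Prox}_{\tau\|\cdot\|_*}(U+\Lambda)\\ \mathcal AW+by+v-e\\ W-U\end{bmatrix}.
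$$

Its third and fourth blocks vanish exactly when $-\lambda\in\partial\delta_S^*(v)$ and $\Lambda\in\tau\,\partial\|U\|_*$. Since $\delta_S^*(v)+\tau\|U\|_*=\max_{z'\in K}\langle(-v,U),z'\rangle$, this is equivalent to

$$
z\in\operatorname*{argmax}_{z'\in K}\ \langle(-v,U),z'\rangle.\tag{2}
$$

If $x$ and $z$ are feasible, the objective value of (P) at $x$ is at least

$$
\tfrac12\|W\|^2+\langle(-v,U),z\rangle=\tfrac12\|W+\mathcal B^*z\|^2-h(z)\ \ge\ -h(z).
$$

A zero of $R^{kkt}$ is a feasible pair at which both bounds are equalities. It therefore consists of optimal solutions of (P) and (D).

### 2.2 Restoring dual feasibility

**Lemma 1** *For each $z=(\lambda,\Lambda)\in K$ there is $\hat z\in F_D$ with $\|\hat z-z\|\le|y^\top\lambda|$.*

*Proof* Let $m_\pm:=\sum_{i:\,y_i=\pm1}|\lambda_i|$, so that $|y^\top\lambda|=|m_+-m_-|$. If $m_+=m_-$, take $\hat z=z$. Otherwise, multiply the entries of $\lambda$ in the class with the larger sum by $\min\{m_+,m_-\}/\max\{m_+,m_-\}$. The new point lies in $F_D$, and $\lambda$ has moved by $|m_+-m_-|$ in the $\ell_1$ norm. ∎

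## 3 An inexact augmented Lagrangian method for the SMM model

### 3.1 The method and its stopping rules

The augmented Lagrangian of (P) is

$$
\begin{aligned}
L_\sigma(x;z):={}&\tfrac12\|W\|^2+\tau\|U\|_*+\delta_S^*(v)+\langle\lambda,\mathcal AW+by+v-e\rangle+\langle\Lambda,W-U\rangle\\
&+\tfrac\sigma2\|\mathcal AW+by+v-e\|^2+\tfrac\sigma2\|W-U\|^2 .
\end{aligned}
$$

The method of [18] eliminates $(v,U)$ by proximal mappings and works with $\varphi_k(W,b):=\min_{v,U}L_{\sigma_k}(x;z^k)$. This function is a quadratic plus two Moreau envelopes composed with affine maps. Hence it is differentiable, and its gradient is that of $L_{\sigma_k}$ in $(W,b)$ at the minimizing $(v,U)$.

> **Algorithm 1** The inexact ALM of [18]
>
> Choose $z^0$ and penalties $0<\sigma_k\uparrow\sigma_\infty\le\infty$. For $k=0,1,\dots$:
>
> **Step 1.** Find an approximate minimizer $(W^{k+1},b^{k+1})$ of $\varphi_k$. Let $(v^{k+1},U^{k+1})$ minimize $L_{\sigma_k}(W^{k+1},b^{k+1},\cdot,\cdot\,;z^k)$.
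>
> **Step 2.** Set $z^{k+1}=z^k+\sigma_k\big(\mathcal AW^{k+1}+b^{k+1}y+v^{k+1}-e,\ W^{k+1}-U^{k+1}\big)$.

We abbreviate

$$
g^k:=\nabla\varphi_k(W^{k+1},b^{k+1}),\qquad \Delta_k:=\|z^{k+1}-z^k\|,\qquad d_k:=\operatorname{dist}(z^k,\Omega_D).
$$

Let $\{\varepsilon_k\}$ and $\{\eta_k\}$ be positive and summable, and let $\chi_k:=\|W^{k+1}\|+(\Delta_k+1)/\sigma_k$. The stopping rules for Step 1 are

$$
\|g^k\|\le\frac{\varepsilon_k^2/\sigma_k}{1+\|x^{k+1}\|+\|z^{k+1}\|}\min\{1/\chi_k,1\},\tag{A}
$$

$$
\|g^k\|\le\frac{\eta_k^2\Delta_k^2/\sigma_k}{1+\|x^{k+1}\|+\|z^{k+1}\|}\min\{1/\chi_k,1\}.\tag{B}
$$

### 3.2 The convergence results

Problem (D) has *quadratic growth* at $\bar z\in\Omega_D$ with modulus $\kappa>0$ if

$$
h(z)\ge h^*+\kappa\operatorname{dist}^2(z,\Omega_D)\tag{3}
$$

for all $z\in F_D$ near $\bar z$. Parts (a) and (c) below contain [18, Theorem 1], and part (b) is the sharper estimate that the proof yields.

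**Theorem 1** *Suppose that Algorithm 1 produces an infinite sequence $\{(x^k,z^k)\}$ satisfying (A).*

*(a) The sequence $\{z^k\}$ has a limit $\bar z\in\Omega_D$. The sequence $\{x^k\}$ is bounded, and each of its accumulation points solves (P).*

*(b) Suppose also that (B) holds and that (D) has quadratic growth at $\bar z$ with modulus $\kappa$. Then there is $c>0$ such that, for all large $k$,*

$$
d_{k+1}\le\Big(\frac1{1+\sigma_k\kappa}+c\eta_k^2\Big)d_k,\qquad \|R^{kkt}(x^{k+1},z^{k+1})\|\le\frac{1+c\eta_k^2}{\sigma_k}\,d_k.\tag{4}
$$

*(c) Under the hypotheses of (b), fix any $\beta>0$. For all large $k$ we have $\beta\eta_k<1$ and*

$$
d_{k+1}\le\theta_kd_k,\qquad \|R^{kkt}(x^{k+1},z^{k+1})\|\le\theta_k'd_k,
$$

*where*

$$
\theta_k:=\frac{\beta\eta_k+(1+\beta\eta_k)/\sqrt{1+\sigma_k^2\kappa^2}}{1-\beta\eta_k}\to\frac1{\sqrt{1+\sigma_\infty^2\kappa^2}},\qquad
\theta_k':=\frac{1+\eta_k^2\Delta_k}{\sigma_k(1-\beta\eta_k)}\to\frac1{\sigma_\infty}.
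$$

*Both limits are zero when $\sigma_\infty=\infty$.*

In [18], part (c) is stated for $\beta=\sqrt{2[1+\tau\sqrt p+C\sqrt n+\gamma(\sqrt n+1)+2\gamma^2]}$ with some $\gamma\ge1$. The statement above covers every such value.

The next result has the strict complementarity hypothesis of [18, Proposition 1] and a global conclusion. It is proved in Appendix A.

**Proposition 1** *Let $\bar z\in\Omega_D$ and $\overline W:=-\mathcal B^*\bar z$. Suppose that some $\tilde z=(\tilde\lambda,\tilde\Lambda)\in\Omega_D$, with singular value decomposition $\tilde\Lambda=\overline U[\Sigma\ \,0]\overline V^\top$, satisfies*

$$
\operatorname{rank}(\overline W)+\operatorname{rank}(\tau\overline I-\tilde\Lambda)=p,\qquad \overline I:=\overline U[I_p\ \,0]\overline V^\top.\tag{5}
$$

*Then there is $\kappa>0$ such that (3) holds for every $z\in F_D$.*

Thus, under (A), (B), (5), and $\sigma_k\to\infty$, the distances $d_k$ tend to zero Q-superlinearly and the KKT residuals tend to zero R-superlinearly.

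## 4 Convergence analysis of the augmented Lagrangian method

Optimality of $(v^{k+1},U^{k+1})$ in Step 1, combined with Step 2, says that $(x^{k+1},z^{k+1})$ satisfies (2). In particular, $z^{k+1}\in K$. Differentiating $L_{\sigma_k}$ in $(W,b)$ and using Step 2 again, we obtain

$$
g^k=(g_W^k,g_b^k)=\big(W^{k+1}+\mathcal B^*z^{k+1},\ y^\top\lambda^{k+1}\big),\qquad
R^{kkt}(x^{k+1},z^{k+1})=\Big(g^k,0,0,\frac{z^{k+1}-z^k}{\sigma_k}\Big).\tag{6}
$$

Set $\rho_k:=\sigma_k(1+|b^{k+1}|)\|g^k\|$. We use the stopping rules only through their consequences: (A) gives $\rho_k\le\varepsilon_k^2$, and (B) gives $\rho_k\le\eta_k^2\Delta_k^2$. By Lemma 1 and (6), we can fix points $\hat z^{k+1}\in F_D$ with

$$
\|\hat z^{k+1}-z^{k+1}\|\le\|g^k\|.\tag{7}
$$

### 4.1 A one-step inequality

**Lemma 2** *For each $\kappa\ge0$ there is a constant $c_\kappa>0$, independent of $k$, with the following property. If inequality (3) holds at the point $\hat z^{k+1}$, then*

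$$
\|z^{k+1}-z\|^2+\Delta_k^2+2\sigma_k\kappa\,d_{k+1}^2\le\|z^k-z\|^2+c_\kappa\rho_k\qquad\forall z\in\Omega_D.\tag{8}
$$

*Proof* By (6), $\nabla h(z^{k+1})=\mathcal B(g_W^k-W^{k+1})+(e,0)$. Step 2 can therefore be written as

$$
\frac{z^k-z^{k+1}}{\sigma_k}=\nabla h(z^{k+1})+(-v^{k+1},U^{k+1})-\mathcal Bg_W^k-b^{k+1}(y,0).
$$

Take the inner product with $z^{k+1}-z$. The first term on the right contributes at least $h(z^{k+1})-h^*$ by convexity. The second contributes a nonnegative amount by (2). For the last two, use $\|z^{k+1}-z\|\le D$ and $y^\top(\lambda^{k+1}-\lambda)=g_b^k$. This gives

$$
\sigma_k^{-1}\langle z^k-z^{k+1},z^{k+1}-z\rangle\ge h(z^{k+1})-h^*-\big(D\|\mathcal B\|+|b^{k+1}|\big)\|g^k\|.
$$

The function $h-\kappa\operatorname{dist}^2(\cdot,\Omega_D)$ has a Lipschitz constant $\ell$ on the compact set $K$, and its value at $\hat z^{k+1}$ is at least $h^*$. Hence, by (7),

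$$
h(z^{k+1})-h^*\ge\kappa d_{k+1}^2-\ell\|g^k\|.
$$

Combining these two bounds with

$$
2\langle z^k-z^{k+1},z^{k+1}-z\rangle=\|z^k-z\|^2-\|z^{k+1}-z\|^2-\Delta_k^2
$$

proves (8) with $c_\kappa:=2(1+D\|\mathcal B\|+\ell)$. ∎

### 4.2 Global convergence

*Proof of Theorem 1(a)* With $\kappa=0$, Lemma 2 applies to every $k$. For each $z\in\Omega_D$, the nonnegative quantity $\|z^k-z\|^2+c_0\sum_{j\ge k}\varepsilon_j^2$ therefore decreases by at least $\Delta_k^2$ at step $k$. Thus $\|z^k-z\|$ converges and $\Delta_k\to0$. Since $\sigma_k\ge\sigma_0$, rule (A) and (6) give $g^k\to0$ and $R^{kkt}(x^k,z^k)\to0$.

The matrices $W^{k+1}=g_W^k-\mathcal B^*z^{k+1}$ are bounded. By Step 2, so are $U^{k+1}$ and $v^{k+1}+b^{k+1}y$. Say $\|v^{k+1}+b^{k+1}y\|\le M$ for all $k$. If $|b^{k+1}|>M$, then $v^{k+1}$ is positive on one class and negative on the other. By (2), $\lambda^{k+1}$ equals $-C$ on the first class and $0$ on the second, so $|g_b^k|\ge C$. This can happen only finitely often. Hence $\{x^k\}$ is bounded.

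Every accumulation point of the bounded sequence $\{(x^k,z^k)\}$ is a zero of $R^{kkt}$, and thus a pair of optimal solutions. This proves the assertion on $\{x^k\}$ and provides an accumulation point $\bar z\in\Omega_D$ of $\{z^k\}$. Since $\|z^k-\bar z\|$ converges, its limit is zero. ∎

### 4.3 The rate of convergence

*Proof of Theorem 1(b)* By (a) and (7), $\hat z^{k+1}\to\bar z$. So Lemma 2 applies with the given $\kappa$ for all large $k$. We may also assume that $\Delta_k\le1$ and $t:=c_\kappa\eta_k^2\le1/2$. Taking in (8) the point $z\in\Omega_D$ nearest to $z^k$, we get

$$
(1+2\sigma_k\kappa)d_{k+1}^2+\Delta_k^2\le d_k^2+t\Delta_k^2.\tag{9}
$$

Dropping the first term gives $\Delta_k^2\le d_k^2/(1-t)\le(1+2t)d_k^2$. In particular, $\Delta_k\le(1+t)d_k$ and $\Delta_k^2\le2d_k^2$. By (6) and (B),

$$
\sigma_k\|R^{kkt}(x^{k+1},z^{k+1})\|\le\eta_k^2\Delta_k^2+\Delta_k\le(1+\eta_k^2)(1+t)d_k\le\big(1+(c_\kappa+2)\eta_k^2\big)d_k .
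$$

Next, use $\Delta_k^2\ge(d_k-d_{k+1})^2$ on the left of (9) and $\Delta_k^2\le2d_k^2$ on the right. With $\alpha:=1+\sigma_k\kappa$, the result is

$$
\alpha d_{k+1}\,(d_{k+1}-d_k/\alpha)\le t\,d_k^2 .
$$

Either $d_{k+1}\le d_k/\alpha$, or $\alpha d_{k+1}>d_k$ and division by $\alpha d_{k+1}$ gives $d_{k+1}-d_k/\alpha\le td_k$. This proves (4) with $c:=c_\kappa+2$. ∎

*Proof of Theorem 1(c)* For large $k$ we have $c\eta_k^2\le\beta\eta_k<1$. Since $1+\sigma_k\kappa\ge\sqrt{1+\sigma_k^2\kappa^2}$, the two factors in (4) are then at most $\theta_k$ and $\theta_k'$, respectively. The limits follow from $\eta_k\to0$ and $\Delta_k\to0$. ∎

## 5 Conclusion

We have given an elementary proof of the convergence result of Wu, Li, and Sun for the ALM applied to the SMM model. The simplification rests on the compactness of $K$, which makes the error in each step proportional to the gradient norm tested by the stopping rules. For the same reason, the argument does not replace the general theory of [5], which allows unbounded dual domains.

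## Appendix A: Proof of Proposition 1

We use Hoffman's bound [11]: *if $Q=\{z:Gz\le f\}$ is a nonempty polyhedron, there is $H>0$ such that $\operatorname{dist}(z,Q)\le H\|(Gz-f)_+\|$ for all $z$.* An equation counts as two inequalities.

For completeness, we recall the standard proof. Let $z'$ be the projection of $z\notin Q$ onto $Q$. By the theorems of Farkas and Carathéodory, $z-z'=G_I^\top\nu$, where $\nu\ge0$ and the rows of $G_I$ are linearly independent and active at $z'$. There are finitely many sets $I$, so $\|\nu\|\le H\|z-z'\|$ for a constant $H$. Then

$$
\|z-z'\|^2=\nu^\top(G_Iz-f_I)\le H\|z-z'\|\,\|(Gz-f)_+\|.
$$

*Proof of Proposition 1* **The optimality gap.** Put $\widetilde W:=-\mathcal B^*\tilde z$ and $a:=e-\mathcal A\widetilde W$. Expanding $h$ at $\tilde z$ gives, for every $z$,

$$
h(z)-h^*=\tfrac12\|\mathcal B^*(z-\tilde z)\|^2+a^\top(\lambda-\tilde\lambda)+\langle\widetilde W,\tilde\Lambda-\Lambda\rangle.\tag{A.1}
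$$

If $z\in F_D$, then $(\lambda,\tilde\Lambda)$ and $(\tilde\lambda,\Lambda)$ also lie in $F_D$. First-order optimality of $\tilde z$ then shows that each of the three terms in (A.1) is nonnegative. Taking $z=\bar z$ gives $\widetilde W=\overline W$, an instance of the invariance noted by Mangasarian [14].

**The singular vectors of $\overline W$.** Write $\overline W=\sum_{i=1}^rs_i\xi_i\zeta_i^\top$, with $s_1\ge\dots\ge s_r>0$ and orthonormal families $\{\xi_i\}$ and $\{\zeta_i\}$. Put $E:=\tau\sum_i\xi_i\zeta_i^\top\in\mathbb B_2^\tau$. For $\Lambda\in\mathbb B_2^\tau$, expanding the squares shows that $\|\Lambda\zeta_i-\tau\xi_i\|^2$ and $\|\Lambda^\top\xi_i-\tau\zeta_i\|^2$ are each at most $2\tau(\tau-\xi_i^\top\Lambda\zeta_i)$. Therefore

$$
\sum_{i=1}^rs_i\big(\|(\Lambda-E)\zeta_i\|^2+\|(\Lambda-E)^\top\xi_i\|^2\big)\le4\tau\langle\overline W,E-\Lambda\rangle.\tag{A.2}
$$

Call a matrix $\Lambda\in\mathbb R^{p\times q}$ *aligned* if the left side of (A.2) vanishes. Since $(\tilde\lambda,E)\in F_D$, we have $\langle\overline W,\tilde\Lambda-E\rangle\ge0$. So (A.2) shows that $\tilde\Lambda$ is aligned. Consequently, $E$ may be replaced by $\tilde\Lambda$ on both sides of (A.2).

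In orthonormal bases extending $\{\xi_i\}$ and $\{\zeta_i\}$, an aligned matrix is block diagonal with first block $\tau I_r$, and subtracting $E$ sets that block to zero. Hence

$$
\|\Lambda-E\|_2\le\|\Lambda\|_2\le\max\{\tau,\|\Lambda-E\|_2\}\qquad\text{for aligned }\Lambda.\tag{A.3}
$$

Condition (5) says that exactly $r$ singular values of $\tilde\Lambda$ equal $\tau$. The first block accounts for all of them, so

$$
\mu:=\tau-\|\tilde\Lambda-E\|_2>0.
$$

**A nearby solution.** Define a linear map and a polyhedron by

$$
\mathcal Mz:=\big(\mathcal B^*z,\ a^\top\lambda,\ (\Lambda\zeta_i,\Lambda^\top\xi_i)_{i=1}^r\big),\qquad
Q:=\{z:-\lambda\in S,\ y^\top\lambda=0,\ \mathcal Mz=\mathcal M\tilde z\}.
$$

Then $\tilde z\in Q$. At every point of $Q$, the matrix $\Lambda$ is aligned and, by (A.1), $h=h^*$. So any point of $Q$ with $\|\Lambda\|_2\le\tau$ belongs to $\Omega_D$.

Fix $z\in F_D$. From (A.1), (A.2) with $\tilde\Lambda$ in place of $E$, and $0\le a^\top(\lambda-\tilde\lambda)\le\|a\|D$, we obtain

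$$
\|\mathcal M(z-\tilde z)\|^2\le N\,(h(z)-h^*),\qquad N:=2+\|a\|D+4\tau/s_r,
$$

where the last summand is omitted if $r=0$. The point $z$ satisfies the other constraints of $Q$. Hoffman's bound therefore gives $z'\in Q$ with $t:=\|z-z'\|\le H\|\mathcal M(z-\tilde z)\|$, where $H$ does not depend on $z$. By (A.3), $\|\Lambda'-E\|_2\le\|\Lambda'\|_2\le\tau+t$. The point

$$
z'':=\frac{\mu z'+t\tilde z}{\mu+t}\in Q
$$

then satisfies

$$
\|\Lambda''-E\|_2\le\frac{\mu(\tau+t)+t(\tau-\mu)}{\mu+t}=\tau .
$$

By (A.3), $\|\Lambda''\|_2\le\tau$, so $z''\in\Omega_D$. Finally,

$$
\operatorname{dist}(z,\Omega_D)\le\|z-z''\|\le\frac{\mu t+tD}{\mu+t}\le\Big(1+\frac D\mu\Big)H\sqrt{N\,(h(z)-h^*)}.
$$

This is (3) with $\kappa:=\big[NH^2(1+D/\mu)^2\big]^{-1}$. ∎
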